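# One-Round Resource Allocation using Volunteered Utility Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A provisioner must divide one resource among $n$ cooperative agents. Their utility functions are nondecreasing, right-continuous and valued in $[0,1]$, but need not be concave. In utility elicitation, the provisioner decides where these functions are sampled. We ask how many samples are needed if each agent decides for itself, once, knowing only its own curve. For any $0<r\le1$, we give a deterministic rule under which each agent reports $O(\sqrt{n/r}+\log(n/r)/r)$ points, and the best allocation among the reported points is within $r$ of optimal. The standard method of rounding utilities uses order $n/r$ points. For $n\ge4$, we prove that $\Omega(\sqrt{n/r}+(\log n)/r)$ points are necessary, even with randomization. The bounds match up to a constant factor whenever $r\ge n^{-c}$ for a fixed $c$.

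## 1 Introduction

In a large computing system, the component that allocates a resource is rarely the one that knows what the resource is worth. Boutilier, Das, Kephart, Tesauro and Walsh [4] study a data center in which a *provisioner* divides capacity among *workload managers (WMs)*. The provisioner requests samples of each WM's utility curve. It judges an allocation by its maximum regret over all monotone curves through those samples.

This arrangement makes little use of the WMs' willingness to cooperate. A WM could choose its samples by an agreed rule, and the absence of a sample would then carry information too. The difficulty is that it must choose without seeing the other curves. It does not know how scarce the resource is, or which amounts will fit beside the demands of the other WMs. How many points of its curve must it volunteer?

We answer this question for one resource and $n\ge4$ nondecreasing, right-continuous utilities with values in $[0,1]$. For a target regret $n^{-c}\le r\le 1$, with $c$ fixed, the answer is
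$$\Theta\left(\sqrt{\frac nr}+\frac{\log n}{r}\right).$$
Thus constant regret takes order $\sqrt n$ points per WM, where rounding takes order $n$. Regret $1/n$ takes order $n\log n$ points, where rounding takes order $n^2$. The saving is in what the WMs disclose and in the size of the provisioner's optimization problem. Each WM must still know its own curve to precision of order $r/n$.

Section 2 describes the allocation problem, and Section 3 relates it to earlier work. Section 4 gives the formal model, the main results and the basic exchange inequality. We construct the reporting rule in Section 5 and prove the lower bound in Section 6. Section 7 lists what remains open.

## 2 Resource Allocation from Sampled Curves

We use the setting of [4]. A feasible *allocation* is a vector $\mathbf a\ge0$ with $\sum_i a_i\le1$. Its value is $V(\mathbf a)=\sum_i u_i(a_i)$, and $\mathrm{OPT}$ is the largest value of a feasible allocation. Each $u_i:[0,1]\to[0,1]$ is nondecreasing and right-continuous. Right-continuity is automatic when the resource comes in discrete units. An allocation is *pointwise* if every WM receives an amount at which its curve has been sampled.

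There is a simple way to guarantee regret $r$. For each multiple of $r/n$, a WM reports the least amount of resource that attains it. This takes $O(n/r)$ points.

If the samples are interpreted through monotonicity alone, this order cannot be improved. To see this, let $n$ be even and $u_i(x)=\min(1,nx/2)$, so that $\mathrm{OPT}=n/2$. Fix $q$ samples per WM and any allocation $\mathbf a$. For each $i$, some open subinterval of $[0,1/n]$ of length at least $1/(n(q+2))$ avoids both the samples and $a_i$. For half of the WMs, an adversary makes $u_i$ jump to its upper bound just after the start of this interval. It gives these WMs their jump points and gives the remainder to the other half. The regret of $\mathbf a$ is then arbitrarily close to $n/(4(q+2))$, or larger.

To improve on $n/r$, the provisioner must therefore rely on how the samples were chosen.

## 3 Modeling Disclosure as Curve Compression

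Our problem is one of simultaneous communication, a model that Dobzinski, Nisan and Oren [6] study for matching and combinatorial auctions. A report is also a composable coreset [8] for a multiple-choice knapsack problem. The best general guarantee we know from earlier work is the rounding bound above. It goes back to knapsack approximation schemes [11] and underlies approximate protocols for identical goods [12]. Recent work on additive approximation of Pareto sums [7] also scales the input, with the aim of reducing running time.

Two other lines of work do better than rounding in special cases.

The first exploits concavity. Approximating a concave curve by $q$ chords gives error of order $1/q^2$ under suitable slope bounds [14], and similar rates occur in mechanisms with few messages [2, 3]. The Shapley–Folkman lemma [1, 15] allows a nonconcave curve to be replaced by its concave envelope. That replacement can cost a WM's whole utility range, so it does not give regret below 1.

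The second concerns Subset Sum. Kellerer et al. [9] and Bringmann and Nakos [5] thin a set of numbers while keeping neighbors on both sides of every deleted number. Errors then do not accumulate when sets are added. We borrow this idea. In Subset Sum, however, value equals size, so moving between neighbors loses no value per unit of resource. On a general curve each WM can lose something, and these losses add up.

We control them by applying the Shapley–Folkman argument at every scale at once. In a nearly optimal allocation, few WMs can sit far below short chords of their curves, since they could otherwise trade profitably. Each WM may therefore describe those parts of its curve coarsely. To organize the scales we use the tree of hulls and bridges of Overmars and van Leeuwen [13]. Our lower bound uses the standard information bound for the index problem [10].

## 4 Regret of a Reporting Rule

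### 4.1 Volunteered Samples

**Definition** A *reporting rule of size $q$* maps each utility function to at most $q$ samples of that function, including the sample at 0. The rule may depend on $n$ and $r$. Its *regret* is the supremum, over all utility vectors, of $\mathrm{OPT}$ minus the value of the best feasible pointwise allocation.

The provisioner can find that allocation from the reports alone. If the rule has regret $r$, the allocation has maximum regret at most $r$ over all utility vectors that would have produced the same reports.

### 4.2 Bounds on Report Size

**Proposition 1** *For every $n\ge2$ and $0<r\le1$, there is a deterministic reporting rule with regret at most $r$ and size*
$$O\left(\sqrt{n/r}+\frac{\log(n/r)}{r}\right).$$

The lower bound covers more general protocols. In a *one-round protocol*, each WM sends one message that depends on its identity, its own utility and shared random coins.

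**Proposition 2** *Let $n\ge4$ and $0<r\le1$. Suppose a one-round protocol has expected loss at most $r$ on every utility vector. Suppose also that, for some integer $q\ge1$, either*

*(a) each WM sends at most $q$ samples and the allocation is pointwise, or*

*(b) each WM sends $q$ bits and the allocation is any feasible one.*

*Then $q=\Omega(\sqrt{n/r}+(\log n)/r)$.*

All implied constants in both propositions are absolute.

### 4.3 Menus

Let $N=2^D$ be the least power of two with $N\ge119/r$. Put $h=1/N$ and $L=\log_2(nN)$, so that $L\ge D+1$. We simplify each curve in two steps.

First, round $u$ down to a multiple of $h/n$, and keep the least amount of resource attaining each rounded value. These amounts exist by right-continuity. The optimum falls by at most $h$.

Second, add a fictitious option with resource $-1/n$ and utility $-1$. Any use of this option can be undone without loss. Suppose $t$ WMs use it, so that the others hold at most $1+t/n$. Move these $t$ WMs to zero, gaining at least $t$. Also move the $t$ largest holders among the others to zero (all of them, if there are fewer), losing at most $t$. The resource still in use is at most $(1+t/n)(1-t/n)\le1$. The result remains pointwise because the true amount 0 is always reported.

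Now rescale by $x\mapsto(x+1/n)/2$ and $u\mapsto(u+1)/2$. The budget is still 1. Each WM has a finite *menu*
$$X\subseteq\{0\}\cup[1/(2n),1],\qquad 0\in X,$$
on which $u$ is strictly increasing, with $u(0)=0$ and $u\le1$. We extend $u$ to $[0,\infty)$ by rounding its argument down to $X$.

It suffices to lose at most $59h$ on menus, since the original loss is then at most $2\cdot59h+h\le r$. We work with menus until the end of Section 5.

### 4.4 Chords

A *chord* joins the graph points of two menu points $y\le z$. Its *height* is $u(z)-u(y)$. At a menu point $x\in[y,z]$, its *gain* is the value of the chord at $x$ minus $u(x)$, and its *sag* is the negative of its gain. The following is the one-resource case of the Shapley–Folkman argument.

**Lemma 1** *Let $\mathbf x$ be a feasible allocation of menu points. For each $i$, take a chord $y_i\le x_i\le z_i$ with height at most $\rho$ and gain $g_i$ at $x_i$. Then some feasible allocation in $\prod_i\{y_i,z_i\}$ has value at least $V(\mathbf x)+\sum_i g_i-\rho$.*

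*Proof.* Maximize the sum of the chord functions over the box $\prod_i[y_i,z_i]$, subject to the budget. The maximum is at least $V(\mathbf x)+\sum_i g_i$. At an optimal vertex, at most one coordinate is strictly inside its interval. Rounding it down costs at most $\rho$. ∎

For $\ell=0,\dots,D$, partition the utility range $[0,1]$ into consecutive intervals of length $2^\ell h$. The menu points whose utilities lie in one interval form a *band of tier $\ell$*. Bands of tier 0 are *leaves*. A band's *envelope* is the least concave function above its graph points. Its *contact points* are the menu points of the band at which the envelope equals $u$. Contact points of leaves are called *candidates*.

Apply Lemma 1 to an optimal allocation, using the edges of the leaf envelopes. This gives an allocation $\mathbf a$ of candidates with
$$V(\mathbf a)\ge\mathrm{OPT}-h.\tag{1}$$
We fix $\mathbf a$ for the analysis; the rule will not depend on it.

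Take any subset of the WMs, with chords around their points $a_i$ of height at most $\rho$ and gains $g_i$. Use one-point chords for the other WMs. Lemma 1 and (1) give
$$\sum_i g_i\le\rho+h.\tag{2}$$

## 5 Reporting Strategy

Set $\omega=h^2/(16n^2)$ and $M=8/(\omega h)$. Each WM divides its candidates into three kinds.

- A candidate is *exposed* if it is a contact point of the whole menu. In particular, 0 is exposed.
- Any other candidate is *steep* if it lies at or before the first maximizer of $u(x)-Mx$ in its leaf.
- The remaining candidates are *hidden*.

Concavity gives two facts. If $y<x$ are steep points of one leaf, then
$$x-y\le(u(x)-u(y))/M.\tag{3}$$
If $x$ is hidden, then any band envelope that touches $u$ at $x$ has left slope in $[0,M]$ there. For the second fact, compare $x$ with the earlier maximizer in its leaf.

The exposed and hidden points will be partitioned into *cells*, each inside one leaf. The WM reports the two extreme points of every cell. The *sag at $x$* refers to the chord between the extremes of its cell.

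We count cells using a simple observation. If several integer labels are each monotone along an ordered set, the number of distinct label vectors is at most the sum of the numbers of values taken by the labels.

### 5.1 Exposed Points

**Lemma 2** *The exposed points of each menu can be divided into $O(N+\sqrt{nN})$ cells so that the sags at the exposed $a_i$ sum to at most $32h$.*

*Proof.* Make $\{0\}$ a cell. For exposed $x>0$, let $s(x)$ be the right slope of the whole menu's envelope, with $s=0$ at the last point. Concavity gives $s(x)\le1/x\le2n$. Label $x$ by its leaf, by $\lfloor\sqrt{N/x}\rfloor$ and by $\lfloor\sqrt{Ns(x)}\rfloor$. Points with equal labels form a cell, which gives the stated count.

Let $y\le z$ be the extremes of a cell. Since $y^{-1/2}-z^{-1/2}\le\sqrt h\le y^{-1/2}/2$, we have $z\le4y$. Hence
$$z-y\le2z^{3/2}\sqrt h\le16y^{3/2}\sqrt h,\qquad s(y)-s(z)\le2\sqrt{s(y)h}\le2\sqrt{h/y}.$$
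The sag at a point $x$ of the cell is at most $(z-y)(s(y)-s(z))\le32hx$. Finally, $\sum_i a_i\le1$. ∎

### 5.2 Hidden Points

A hidden point falls below the envelope when two bands are merged. We allow it a sag proportional to its depth below that envelope. Large bands need finer relative precision, but there are fewer of them.

**Lemma 3** *The hidden points of each menu can be divided into $O(NL)$ cells so that the sags at the hidden $a_i$ sum to at most $20h$.*

*Proof.* Assign each hidden point to the lowest-tier band containing it of which it is not a contact point. Consider such a band, of tier $\ell\ge1$. Both of its halves are nonempty. Let $p$ be its last contact point in the lower half, and $p'$ its first contact point in the upper half. Call the chord from $p$ to $p'$ the *bridge*.

Outside $(p,p')$, the band's envelope agrees with the envelope of the relevant half. So all points assigned to the band lie in $(p,p')$. They form two *arcs*, one in each half. Write $d(x)$ for the gain of the bridge at $x$.

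For the lower arc, let $f$ be the bridge minus the lower half's envelope, to the right of $p$. This function is convex and nonnegative, vanishes at $p$, and equals $d$ on the arc. With $\delta=h/n$, define
$$g(x)=f(x)+\delta(1+|x-p|).$$
For the upper arc, make the mirror-image definition using $p'$. In both cases let $\gamma(x)$ be the absolute value of the left slope of $g$.

Both $g$ and $\gamma$ are nondecreasing as we move away from the bridge endpoint. On the arc, $\delta\le g\le2$. By the slope bound for hidden points, the values of $\gamma$ lie in a subinterval of $[\delta,\infty)$ of length $M$. Thus $\ln g$ and $\ln\gamma$ each vary by $O(L)$.

Put $\alpha=2^{-2\ell/3}$. Form cells within the arc using three labels: the leaf, $\lfloor(\ln g)/\alpha\rfloor$ and $\lfloor(\ln\gamma)/\alpha\rfloor$. The arc has $O(2^\ell+L/\alpha)$ cells. Tier $\ell$ has at most $2N/2^\ell$ arcs, so the total number of cells is
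$$\sum_{\ell=1}^D O(N+NL\,2^{-\ell/3})=O(NL).$$

Let $y$ be the extreme of a cell nearer to the bridge endpoint, and $z\ne y$ the other extreme. On the arc, $g+u$ is affine. The sag at $x$ is therefore the amount by which the chord of $g$ exceeds $g(x)$. This chord has absolute slope $\sigma\le\gamma(z)\le e^\alpha\gamma(y)$, so the sag is at most
$$|z-y|\,(\sigma-\gamma(y))\le(1-e^{-\alpha})(g(z)-g(y))\le2\alpha^2g(y)\le2\alpha^2(d(x)+2h/n).$$

Bridges of tier $\ell$ have height at most $2^\ell h$. By (2), the sags at all $a_i$ assigned to this tier sum to at most
$$2\alpha^2(2^\ell+3)h\le5\cdot2^{-\ell/3}h.$$
The sum over $\ell\ge1$ is less than $20h$. ∎

### 5.3 Steep Points

At steep points the slopes may span arbitrarily many orders of magnitude, so we cannot label them by slope. Here we use a second exchange argument. Climbing a steep part takes so little resource that one WM can supply it for all the others.

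**Lemma 4** *Each WM can select $O(NL)$ of its steep points so that moving every steep $a_i$ down to the nearest selected point costs at most $5h$ in total.*

*Proof.* For a steep point $y$, define
$$e(y)=u(y+\omega)-u(y),\qquad c(y)=h+u(y)-u(y-n\omega).$$
Note that $y\ge1/(2n)>n\omega$. Let $\kappa(y)\in[0,1]$ be the largest ratio $\text{gain}/(\text{height}+h)$ among chords around $y$. Set
$$W(y)=\max\left\{\frac1n,\ \min\left(1,\frac{e(y)}{c(y)}\right),\ \frac{\kappa(y)}L\right\}.$$
Scan the steep points upward, selecting the first. Select each later point $y$ if $u(y)$ exceeds the utility of the last selected point by more than $hW(y)$.

*Loss.* The loss is at most $h\sum_iW_i(a_i)$, where all sums in this step run over the WMs at steep points. We show that $\sum_iW_i(a_i)\le1+2+2$.

Let $j$ minimize $c_j(a_j)$ among these WMs. Take $n\omega$ from $j$ and give $\omega$ to each of the others. By (1), $\sum_{i\ne j}e_i(a_i)\le c_j(a_j)$. The middle terms in $W$ therefore sum to at most 2.

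Next, group the chords attaining $\kappa_i(a_i)$ by the index $t\in\{0,\dots,D\}$ for which $\text{height}+h\in[2^th,2^{t+1}h)$. By (2), each group contributes at most 2 to $\sum_i\kappa_i(a_i)$. This sum is thus at most $2L$, as required.

*Weight classes.* Fix a power of two $k$ with $1\le k\le n$. Let $Z$ consist of the selected points with $1/(2k)<W\le1/k$ that lie in even-numbered leaves. Odd-numbered leaves are treated identically. Utilities in $Z$ are more than $h/(2k)$ apart, so
$$\text{a subset of }Z\text{ whose utilities span at most }t\text{ has at most }1+2kt/h\text{ points.}\tag{4}$$
In particular, $|Z|\le3kN$. For $k>L$ we will prove
$$|Z|\le10N(3+80L^2/k).\tag{5}$$
Summing the first bound over $k\le L$ and (5) over $k>L$ gives $O(NL)$.

So let $k>L$. Every $y\in Z$ then has $\kappa(y)\le L/k$ and $e(y)\le c(y)/k$.

*Windows.* Take $x\in Z$ and $\tau\in\{1/(2n),\omega\}$. Choose a menu point $x'<x$ maximizing $T/b^2$, where
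$$T=\min(x-x',\tau),\qquad b=u(x)-u(x')+h.$$
Then $h\le b\le2$, and comparison with $x'=0$ gives $T\ge\tau b^2/4$. The *window of $x$* consists of the points $y\in Z$ with $0\le u(x)-u(y)\le b/8$. We call $b$ its *size*. The window is *coarse* if $\tau=1/(2n)$ and *fine* if $\tau=\omega$.

For $y$ in the window, write $t=u(x)-u(y)$. We claim that
$$x-y\le\frac{Tt}{2b}\le\frac T{16}.$$
If $t\ge h$, the choice of $x'$ gives
$$\min(x-y,\tau)\le T(t+h)^2/b^2\le4Tt^2/b^2\le Tt/(2b)<\tau.$$
If $t<h$, parity puts $x$ and $y$ in the same leaf. Then (3) gives $x-y\le t\omega h/8$, and $T/b\ge\omega h/4$. This proves the claim.

In particular, $x'<y\le x$. The chord from $x'$ to $x$ has slope at most $b/T$, so its gain at $y$ is at least $t/2$. Hence $\kappa(y)\ge t/(2b)$, and in either kind of window
$$t\le2bL/k.\tag{6}$$
In a coarse window, $y-x'\ge T/2\ge h^2/(16n)=n\omega$. In a fine window, $x-y\le\omega$. Therefore
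$$c(y)\le b\ \text{ in a coarse window},\qquad t\le e(y)\ \text{ in a fine window}.\tag{7}$$

*Counting.* Divide $Z$ into groups by repeatedly taking the highest remaining point and removing its coarse window. The utility intervals $[u(x)-b/8,u(x)]$ used are disjoint and lie in $[-1/4,1]$. Their sizes therefore satisfy $\sum b\le10$.

Fix a group whose window has size $b$. Divide it into subgroups in the same way, using fine windows, with sizes $b'$. By (6), the group's utilities span at most $2bL/k$. The utility interval of every subgroup except the last lies inside this span. For these subgroups, $\sum b'\le16bL/k$. By (4) and (6), each has at most $1+4b'L/h\le5b'L/h$ points. Together they have at most $80bL^2/(kh)$ points.

In the last subgroup, (7) shows that every point $y$ has utility within $e(y)\le c(y)/k\le b/k$ of the subgroup's highest utility. By (4), this subgroup has at most $3b/h$ points. Summing over the groups proves (5). ∎

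### 5.4 The Complete Report

*Proof of Proposition 1.* Each WM reports its cell extremes and its selected steep points. In the original coordinates, it omits the fictitious option and includes the amount 0. This is $O(\sqrt{nN}+NL)$ samples, which is the claimed size.

Starting from $\mathbf a$, move the WMs at steep points down as in Lemma 4. Apply Lemma 1, using one-point chords for these WMs and cell chords for the rest. Every cell lies in a leaf, so all heights are at most $h$. By (1) and Lemmas 2–4, we obtain a feasible allocation of cell extremes and selected points with value at least
$$\mathrm{OPT}-h-32h-20h-5h-h=\mathrm{OPT}-59h.$$
Section 4.3 converts it to a pointwise allocation for the original curves with loss at most $r$. ∎

## 6 Lower Bounds

We prove Proposition 2 with two random families of step utilities. In each, a WM holds many random signs, and the other WMs determine which sign matters. An amount of resource *lies on* the last step that begins at or below it.

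**Lemma 5** *Suppose a WM's utility is determined by $K\ge8q$ independent uniform signs. For each index $j$, two steps are fixed in advance, and sign $j$ decides which is correct. Each step belongs to at most two indices. For each $j$, draw the other utilities independently of these signs, and let $p_j$ be the probability that the WM's allocation does not lie on the correct step. Then in both (a) and (b), the mean of the $p_j$ is at least $1/4$.*

*Proof.* The WM's message does not depend on $j$. In (a), its samples can serve at most $2q\le K/4$ indices.

In (b), the allocation yields a guess of sign $j$ with error probability $\tilde p_j\le p_j$. Let $H$ be the binary entropy and $\bar p$ the mean of the $\tilde p_j$. Independence of the signs and Fano's inequality give
$$q\ge\sum_j(1-H(\tilde p_j))\ge K(1-H(\bar p)).$$
Since $1-H(1/4)>1/8$, we have $\bar p\ge1/4$. ∎

### 6.1 An Unknown Price

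Put $K=8q$ and $k=\lfloor n/2\rfloor$, and divide the resource into $kK$ units. For $i\le k$ and $t\le K$, the $t$-th whole unit adds
$$\frac{K-t+1/2+\xi_{it}/4}{K^2}$$
to $u_i$, where the $\xi_{it}$ are independent uniform signs. Choose $j$ uniformly from $\{1,\dots,K\}$. Another $k$ WMs value each of their first $K$ whole units at $\mu=(K-j+1/2)/K^2$. Any remaining WM has zero utility. All utilities start at 0 and stay in $[0,1]$.

Suppose WM $i\le k$ lies on step $t_i$, and measure resource in units. The total value is at most
$$\mu kK+\sum_{i\le k}(u_i(t_i)-\mu t_i),$$
and equality is attainable for every choice of the $t_i$. Term $i$ is maximized at $t_i=j$ if $\xi_{ij}=1$, and at $t_i=j-1$ otherwise. Every other step loses at least $1/(4K^2)$. Lemma 5 gives $r\ge k/(16K^2)$, that is,
$$q\ge\frac1{32}\sqrt{\lfloor n/2\rfloor/r}.\tag{8}$$

### 6.2 An Unknown Number of Competitors

In the second family, each curve has many large jumps, and each jump is followed by geometrically shrinking steps. Which small step matters depends on how many WMs compete. A small quadratic term in the jump positions makes it costly to spread the WMs over different jumps.

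*The curves.* Put
$$J=\lfloor\log_2n\rfloor-1,\quad k_0=2^{J-1},\quad C=\lceil8q/J\rceil,\quad \rho=\frac1{2C},\quad P=n(3C^2+J).$$
Divide the resource into $k_0CP$ units. An *active* WM has its own independent uniform signs $\xi_{cs}$, for $0\le c<C$ and $1\le s\le J$. For $0\le t\le J$, its step $(c,t)$ begins at $cP+3c^2+t$ units and has utility
$$\rho\,(c+1-E_c(t)),\qquad\text{where}\quad E_c(t)=\sum_{s=t+1}^J2^{-s-2}(1+\xi_{cs}/4).$$
These utilities are increasing and lie in $[0,1/2]$.

Choose the index $(c^*,j)$ uniformly from $\{0,\dots,C-1\}\times\{1,\dots,J\}$. Set
$$k=2^{j-1},\qquad \mu=2^{-j-2},\qquad B=k(c^*P+3c^{*2}+j).$$
Then $k\mu=1/8$, $E_c(j-1)\le5\mu/2$ and $B<(kc^*+1)P\le k_0CP$. The WMs have the following roles.

- In a fixed pool of $k_0$ WMs, a uniformly random set of $k$ is active.
- Another $k_0$ WMs are *blockers*. Each has utility 1 if it receives at least $CP-B/k_0$ units, and 0 otherwise. Satisfying all blockers leaves $B$ units.
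- One *absorber* values each of its first $k$ whole units at $\rho\mu$.

All other WMs have zero utility. There are enough WMs because $k_0\le n/4$.

The correct step for an active WM is $(c^*,j)$ if its sign $\xi_{c^*j}$ is $1$, and $(c^*,j-1)$ otherwise. We claim that every allocation loses at least $\rho/32$ times the fraction of active WMs on incorrect steps. Let $(c_i,t_i)$ be the steps of the active WMs.

*Large deviations.* Put $V_0=k_0+\rho(kc^*+k+k\mu)$. We can satisfy the blockers, place every active WM on $(c^*,j-1)$, and give $k$ units to the absorber. Hence $\mathrm{OPT}\ge V_0-5\rho/16$.

If $z$ blockers are unsatisfied, the budget forces $\sum_ic_i\le kc^*+zC$. When $z\ge1$, the value is at most $V_0-z+\rho zC\le V_0-\rho$. When $z=0$ and $\sum_ic_i<kc^*$, it is again at most $V_0-\rho$. In both cases the loss is at least $11\rho/16$, and the claim holds.

*The remaining case.* Let $z=0$ and $\sum_ic_i=kc^*$. If the absorber uses $v\le k$ whole units, the budget gives
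$$3\sum_i(c_i-c^*)^2+\sum_it_i+v\le kj.$$
The value is therefore at most
$$k_0+\rho\Big(kc^*+k+\mu kj-\sum_iF_i(c_i,t_i)\Big),\tag{9}$$
where $F_i(c,t)=E_c(t)+\mu t+3\mu(c-c^*)^2$, computed with WM $i$'s signs. Placing all active WMs on correct steps, with the remaining units going to the absorber, attains (9).

For fixed $c$, the increment of $E_c(t)+\mu t$ from $t-1$ to $t$ is at most $-\mu/2$ for $t<j$. It equals $-\xi_{cj}\mu/4$ for $t=j$, and is at least $3\mu/8$ for $t>j$. So the correct step beats every other step with $c=c^*$ by at least $\mu/4$.

Moreover, for every $c$, the minimum of $E_c(t)+\mu t$ lies between $\mu(j-1)$ and $\mu(j-1)+5\mu/2$. So the correct step beats every step with $c\ne c^*$ by at least $3\mu-5\mu/2=\mu/2$.

Each incorrect WM thus costs at least $\rho\mu/4=\rho/(32k)$, which proves the claim.

*Averaging.* For a fixed index, the expected fraction of incorrect active WMs is the average, over the pool, of $\Pr[i\text{ incorrect}\mid i\text{ active}]$. Apply Lemma 5 to these conditional probabilities, with $K=CJ\ge8q$. Averaged over the index, the fraction is at least $1/4$. Hence
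$$r\ge\rho/128=1/(256C).$$

If $r<1/256$, then $C\ge2$, so $C\le16q/J$ and $q\ge J/(4096r)=\Omega((\log n)/r)$. If $r\ge1/256$, the bound $q=\Omega((\log n)/r)$ already follows from (8). Together with (8), this proves Proposition 2. ∎

## 7 Concluding Remarks

When cooperative WMs choose their own samples, one round of short reports suffices to allocate a single resource with small regret, without any concavity assumption. For $n\ge4$ and $n^{-c}\le r\le1$, the optimal report size is $\Theta(\sqrt{n/r}+(\log n)/r)$. The hard instances suggest a reading of the two terms. The first is the cost of not knowing the price of the resource. The second is the cost of preparing each jump in a curve for an unknown number of competitors.

Three questions remain. When $1/r$ is superpolynomial in $n$, our bounds differ by a factor of order $\log(1/r)/\log n$, and we have not closed this gap. Our rule starts from the WM's whole rounded curve, and a WM whose optimizer accepts prices might be able to find its report more cheaply. Finally, the bridges and windows of Section 5 use the ordering of a single resource, so several resources would need a different argument.
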